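\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}

\title{Optimal dividend payments under a rolling time of ruin constraint:
Log-convex claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study de Finetti's dividend problem in the Cram\'er-Lundberg model when the
expected discounted remaining lifetime of the company must stay above a given
level at every moment before ruin, and not only at time zero. For claims with a
log-convex tail we prove that, when the constraint is active, it is optimal to
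use a barrier that depends on the lowest surplus seen so far and rises
permanently as this record falls. There is no duality gap once the Lagrange
multiplier is allowed to depend on the record. For exponential claims the
barrier is an elementary function and the value is given by a single integral.
Numerical examples are included.
\end{abstract}

\section{Introduction}

In the Cram\'er-Lundberg model an insurance company collects premiums at a
constant rate and pays claims that form a compound Poisson process. De Finetti
\cite{DF} proposed to value a company by the largest expected present value of
the dividends it can pay before ruin. If the claims have a log-convex tail, this
value is attained by paying out everything above a constant barrier \cite{LR}.
For other claim distributions barriers may fail to be optimal \cite{AM}.

A constant barrier makes ruin certain, and there are several proposals for
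protecting the policyholders. Paulsen \cite{Pau} forbids dividends below a
solvency level, Hipp \cite{Hipp} bounds the probability of ruin, and Thonhauser
and Albrecher \cite{TA} reward a long lifetime. Hern\'andez and Junca \cite{HJ}
ask that the time of ruin $\tau$ satisfy
$\E\int_0^\tau e^{-\delta s}ds\ge\int_0^Te^{-\delta s}ds$. For exponential
claims they prove strong duality and the optimality of a constant barrier that
depends on the initial capital. Their result was extended to completely monotone
L\'evy densities in \cite{HJM} and to bounded dividend rates in \cite{JMPY}.

The promise made in \cite{HJ} holds only on the first day. When the constraint
is active, the optimal strategy breaks it as soon as a claim takes the surplus
below the level at which it started, so a client who arrives later is not
protected. We ask \emph{how dividends should be paid if the same promise has to
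hold at all times}, conditionally on the past. One feasible answer is to use the
barrier that \cite{HJ} assigns to zero initial capital, since this is the worst
case. It turns out that the company can do much better by remembering its past.

Our main result, Theorem \ref{main}, solves this problem for all log-convex
tails. The optimal barrier is a nonincreasing function of the running minimum of
the surplus. After a new record low, the company restores its expected lifetime
by raising the barrier for good. For exponential claims this function is
\eqref{bexp} below. At the largest feasible $T$ no constant barrier is feasible,
and yet the value is positive for every positive initial capital. In contrast,
the optimal strategy of \cite{HJ} at its largest feasible $T$ pays nothing.

To our knowledge this constraint has not been studied in a dividend problem. The
time inconsistency of constraints imposed at the initial date is addressed for
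diffusions in \cite{ST,CL} through equilibrium strategies, which depend on the
current surplus alone. Here we optimize over all adapted strategies. A barrier
that decreases in the running minimum appears in Ferrari and Rodosthenous
\cite{FR}, for a Brownian surplus whose running minimum enters the discount
factor. In our problem the running minimum is not part of the data. Handling
forward-looking constraints with a nondecreasing multiplier is an idea from
contract theory, see \cite{MM,MZ} and, recently, \cite{HJK}. The work here lies
in constructing the multiplier for a singular control problem with jumps and in
proving that it is monotone.

Section \ref{problem} states the problem and its dual. In Section \ref{dual} we
construct the barrier and the multiplier and solve the Lagrangian problem.
Section \ref{gap} proves complementary slackness and the main theorem. Section
\ref{expo} gives the formulas for exponential claims, and Section \ref{numerics}
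evaluates them. We close with some open questions. Two lemmas are left to the
appendix.

\section{Problem formulation}\label{problem}

Under a dividend process $D$ the surplus is
\[
X^D_t=x_0+ct-\sum_{i=1}^{N_t}Y_i-D_t ,
\]
where $x_0\ge0$, $c>0$ and $N$ is a Poisson process of rate $\lambda$. The
claims $Y_i>0$ are i.i.d., independent of $N$, with finite mean and continuous
distribution function $G$. Throughout we assume that
\begin{equation}\label{LC}\tag{LC}
\Pi:=\lambda(1-G)\ \text{ is positive and log-convex on }[0,\infty).
\end{equation}
With $\pi=-\Pi'$, this says that the hazard rate $h=\pi/\Pi$ is positive and
nonincreasing. All completely monotone densities qualify. We call $G$
\emph{smooth} if $\Pi\in C^2[0,\infty)$.

Let $\tau^D=\inf\{t\ge0:X^D_t<0\}$ and $M^D_t=\inf_{s\le t}X^D_s$. We drop the
superscript when $D$ is clear. The set $\Theta$ of admissible strategies consists
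of the nondecreasing c\`adl\`ag processes $D$ with $D_{0-}=0$, adapted to the
completed filtration $(\F_t)$ of the claims, such that ruin can only be caused
by a claim and nothing is paid from $\tau^D$ on. For a discount rate $\delta>0$
put
\[
\cV^D(x_0)=\E\int_{[0,\tau)}e^{-\delta t}dD_t,\qquad
L^D_t=\E\Big[\int_{t\wedge\tau}^{\tau}e^{-\delta(s-t)}ds\,\Big|\,\F_t\Big],
\]
taking the right-continuous version of $L^D$. Fix $T\ge0$ and write
$K=K_T=(1-e^{-\delta T})/\delta$. Our problem is
\begin{equation}\label{P1}\tag{P1}
V(x_0):=\sup_{D\in\Theta}\cV^D(x_0)\quad\text{s.t.}\quad
L^D_t\ge K\ \text{ for all }0\le t<\tau^D,\text{ a.s.}
\end{equation}
The problem of \cite{HJ} keeps only the constraint at $t=0$.

To form the Lagrangian, set
\[
k(x)=\delta+\Pi(x),\qquad g(x)=Kk(x)-1 .
\]
Ruin has intensity $\Pi(X_{t-})$. Hence, for a stopping time $\sigma$ and on
$\{\sigma<\tau\}$, the conditional expectation of
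$\int_\sigma^\tau e^{-\delta(t-\sigma)}\Pi(X_t)dt$ is
$\E[e^{-\delta(\tau-\sigma)}|\F_\sigma]=1-\delta L_\sigma$. It follows that
\begin{equation}\label{gid}
\E\Big[\int_\sigma^\tau e^{-\delta(t-\sigma)}g(X_t)\,dt\,\Big|\,\F_\sigma\Big]
=K-L_\sigma .
\end{equation}
A \emph{multiplier} is a continuous nonincreasing function
$\Lambda:[0,\infty)\to[0,\infty)$. We define
\[
\cV^D_\Lambda(x_0)=\cV^D(x_0)-\E\int_0^\tau e^{-\delta t}\Lambda(M_t)g(X_t)\,dt
\]
and consider the unconstrained problem
\begin{equation}\label{P2}\tag{P2}
V_\Lambda(x_0):=\sup_{D\in\Theta}\cV^D_\Lambda(x_0).
\end{equation}

\begin{remark}
Let $\sigma_u=\inf\{t<\tau:\Lambda(M_t)>u\}$. The process $\Lambda(M_t)$ is
nondecreasing, so Fubini's theorem and \eqref{gid} give
\begin{equation}\label{slack}
\cV^D_\Lambda(x_0)=\cV^D(x_0)+\int_0^\infty
\E\big[e^{-\delta\sigma_u}(L_{\sigma_u}-K);\,\sigma_u<\tau\big]du .
\end{equation}
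The integral is nonnegative for feasible $D$. Thus the dual problem
$\inf_\Lambda V_\Lambda(x_0)$ is an upper bound for $V(x_0)$. Constant
multipliers give the Lagrangian of \cite{HJ}.
\end{remark}

We shall use the discounted generator of the surplus killed at ruin,
\begin{equation}\label{gen}
\begin{split}
\cL f(x)&=cf'(x)+\lambda\int_0^xf(x-y)\,dG(y)-(\lambda+\delta)f(x)\\
&=cf'(x)-f(0)k(x)-\int_0^xk(x-y)f'(y)\,dy .
\end{split}
\end{equation}
On functions of two variables it acts on the first one. The scale function $W$
is the solution of $\cL W=0$, $W(0)=1/c$. In convolution notation
$cW'=k/c+k*W'$, so $W'$ is positive and continuous, and $W\in C^3[0,\infty)$ if
$G$ is smooth. The same equation shows that $\cL(W*Q)=Q$ for piecewise
continuous $Q$, and that on $[z,\infty)$
\begin{equation}\label{volt}
cf(x)=Q(x)+\int_z^xk(x-y)f(y)\,dy\quad\Longrightarrow\quad
f(x)=\frac{Q(x)}c+\int_z^xW'(x-y)Q(y)\,dy .
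\end{equation}

We need two groups of known facts. Let $\Phi$ be the positive root of
$cr-\lambda(1-\E e^{-rY_1})=\delta$.
\begin{enumerate}[(F1)]
\item (See \cite{KKR,HJM}.) As $x\to\infty$, $e^{-\Phi x}W(x)$ has a finite
positive limit and $W'(x)/W(x)\to\Phi$. The expected discounted lifetime from
$x$, without dividends and under a constant barrier $\beta\ge x$, is respectively
\[
\hat\Psi(x)=\frac{W(x)}{\Phi}-\int_0^xW,\qquad
\Psi_\beta(x)=\frac{W(x)W(\beta)}{W'(\beta)}-\int_0^xW .
\]
Both are nondecreasing in $x$.
\item (See \cite{LR}.) Under \eqref{LC} the function $W'$ is log-convex, hence
convex. The constant barrier at its largest minimizer $b_0$ maximizes $\cV^D$
over $\Theta$.
\end{enumerate}
As in \cite{HJ}, we define $H_0$ by $K_{H_0}=\hat\Psi(0)=1/(c\Phi)$.

\section{Solution of \eqref{P2}}\label{dual}

We solve \eqref{P2} only for the multiplier that will close the duality gap. The
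barrier is found first, from the requirement that $L_t=K$ at record lows. The
multiplier is then obtained from smooth fit at the barrier.

\subsection{The barrier}

Suppose that
\begin{equation}\label{range}
\frac1{\lambda+\delta}<K\le\hat\Psi(0).
\end{equation}
Then $g$ decreases strictly from $g(0)>0$ to $-e^{-\delta T}$. Its zero
$\bar m>0$ is the quantile of the claim distribution given by
\[
\Pi(\bar m)=\frac{\delta}{e^{\delta T}-1}.
\]
For $0\le m\le\bar m$ let $w(x,m)=0$ if $x<m$, and for $x\ge m$ let
\begin{equation}\label{w}
w(x,m)=\int_m^xW(x-y)g(y)\,dy,\quad\text{so that}\quad
w_x(x,m)=\frac{g(x)}c+\int_m^xW'(x-y)g(y)\,dy .
\end{equation}
Derivatives at $x=m$ are taken from the right. We have $\cL w=g$ for $x\ge m$,
that is,
\begin{equation}\label{weq}
cw_x(x,m)=g(x)+\int_m^xk(x-y)w_x(y,m)\,dy .
\end{equation}

\begin{prop}\label{barrier}
For each $m\in[0,\bar m]$ there is $b(m)\in[\bar m,\infty]$ such that
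$w_x(\cdot,m)$ is positive on $[m,b(m))$ and negative on $(b(m),\infty)$.
Moreover:
\begin{enumerate}[(i)]
\item $b$ is continuous and strictly decreasing, and $b(\bar m)=\bar m$;
\item $b(m)=\infty$ if and only if $m=0$ and $T=H_0$;
\item $\Psi_\beta(0)\ge K$ if and only if $\beta\ge b(0)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $b(m)$ be the first zero of $w_x(\cdot,m)$ in $[m,\infty)$, or $\infty$ if
there is none. By \eqref{w}, $b(m)>\bar m$ for $m<\bar m$, and
$b(\bar m)=\bar m$. If $b(m)<\infty$, the function
$g(x)+\int_m^{b(m)}k(x-y)w_x(y,m)dy$ vanishes at $b(m)$ and decreases strictly
afterwards. So \eqref{weq} and \eqref{volt}, with $z=b(m)$, give $w_x<0$ on
$(b(m),\infty)$.

Since $W*k=cW-1$, we have
\begin{equation}\label{w0}
w(x,0)=cKW(x)-\int_0^xW-K,\qquad
w_x(x,m)=cKW'(x)-W(x)-\int_0^mW'(x-y)g(y)\,dy .
\end{equation}
Taking $m=0$ gives (iii). By (F1),
\[
\lim_{x\to\infty}\frac{w_x(x,m)}{W(x)}=cK\Phi-1-\Phi\int_0^me^{-\Phi y}g(y)\,dy,
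\]
which is negative unless $m=0$ and $T=H_0$. In that case
$w(\cdot,0)=\hat\Psi-K$ is nondecreasing, so $b(0)=\infty$. This proves (ii).
Finally, $b$ is strictly decreasing because $w_x$ is strictly decreasing in $m$.
It is continuous because $w_x$ is jointly continuous and has a strict sign on
each side of $b(m)$.
\end{proof}

For $\mu\in[0,\bar m]$ let $D^\mu$ be the strategy with barrier $b(I_t)$, where
$I_t=M_t\wedge\mu$. It pays $(x_0-b(x_0\wedge\mu))^+$ at time zero. Afterwards
it pays at rate $c$ when $X_t=b(I_t)$ and pays nothing otherwise. As $b\ge\mu$,
the process $I$ moves only at claims, and then the barrier rises. So $D^\mu$ is
well defined claim by claim, and it is admissible.

\subsection{The multiplier}\label{mult}

In this subsection we assume that
\begin{equation}\label{R}\tag{R}
G\text{ is smooth}\quad\text{and}\quad\Psi_{b_0}(0)<K<\hat\Psi(0).
\end{equation}
Ruin cannot precede the first claim, so $\Psi_{b_0}(0)\ge1/(\lambda+\delta)$ and
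\eqref{range} holds. Proposition \ref{barrier} gives $b_0<b(0)<\infty$, and then
(F2) gives $W''(b(0))>0$. Differentiating \eqref{weq} we find
\[
cw_{xx}(b(m),m)=-K\pi(b(m))-\int_m^{b(m)}\pi(b(m)-y)w_x(y,m)\,dy<0 .
\]
By the implicit function theorem,
$b'(m)=W'(b(m)-m)g(m)/w_{xx}(b(m),m)<0$ on $[0,\bar m)$. This expression is
continuous up to $\bar m$, so $b\in C^1[0,\bar m]$.

Let $\Lambda$ solve
\begin{equation}\label{Lam}
w_{xx}(b(m),m)\Lambda(m)+\frac{W''(b(m))}{W'(b(0))}
+\int_0^mW''(b(m)-y)g(y)\Lambda(y)\,dy=0,\qquad 0\le m\le\bar m .
\end{equation}
This is a linear Volterra equation of the second kind with $C^1$ coefficients.
It has a unique continuous solution, which is $C^1$, and $\Lambda(0)>0$. Define
\begin{equation}\label{mstar}
m^*=\bar m\wedge\inf\{m:\Lambda(m)=0\}>0,\qquad
\Lambda^*(m)=\Lambda(m\wedge m^*).
\end{equation}
For $x\ge0$ and $m\in[0,\bar m]$ put
\[
F(x,m)=\frac{W(x)}{W'(b(0))}+\int_0^xW(x-y)g(y)\Lambda(y\wedge m)\,dy,
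\qquad v(m)=F(m,m).
\]
The function $F$ is $C^1$, and $F(x,m)=v(x)$ for $x\le m$. On $\{x\ge m\}$ we
have $\cL F=\Lambda(m)g$ and
\begin{equation}\label{Fsplit}
F(x,m)=\frac{W(x)}{W'(b(0))}+\int_0^mW(x-y)g(y)\Lambda(y)\,dy+\Lambda(m)w(x,m).
\end{equation}
On this set $F$, $F_x$ and $F_{xx}$ are $C^1$, and
$\partial_m\partial_x^jF=\Lambda'(m)\partial_x^jw$ for $j=0,1,2$. We claim that
\begin{equation}\label{fit}
F_{xx}(b(m),m)=0,\qquad F_x(b(m),m)=1 .
\end{equation}
The first equation is \eqref{Lam}. The second holds at $m=0$, and the derivative
of its left side is $F_{xx}b'+\Lambda'w_x=0$. Note also that $v'(m)=F_x(m,m)$,
so that $v\in C^2$ and
\begin{equation}\label{v2}
v''(m)=F_{xx}(m,m)+\Lambda'(m)g(m)/c .
\end{equation}

The next proposition is the key step. Monotonicity of the multiplier and
concavity of the value depend on each other, so we prove them together.

\begin{prop}\label{monotone}
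The function $\Lambda$ is strictly decreasing on $[0,m^*]$. For each
$m\in[0,m^*]$, the function $F_x(\cdot,m)$ is strictly decreasing on $[0,b(m)]$
and strictly increasing on $[b(m),\infty)$.
\end{prop}

\begin{proof}
Let $m_1$ be the largest point of $[0,m^*]$ such that $v''<0$ on $[0,m_1)$. Fix
$m\le m_1$ and write $f=F(\cdot,m)$. Then $f'=v'$ is strictly decreasing on
$[0,m]$. Since $g$ and $\Lambda$ are nonnegative on $[0,m]$, \eqref{Fsplit}
shows that $f'>0$ on $[m,b(m)]$.

Suppose that $f''(z)\ge0$ for some $z\in[m,b(m))$, and take the smallest such
$z$. Then $f'\ge f'(z)>0$ on $[0,z]$. Lemma \ref{turn}(i), with
$\ell=\Lambda(m)$, gives $f''(b(m))>0$, which contradicts \eqref{fit}. Hence
$f''<0$ on $[m,b(m))$, and $f'$ is strictly decreasing on $[0,b(m)]$.

We may now apply Lemma \ref{turn} at $z=b(m)$. It gives $f''>0$ on
$(b(m),\infty)$ and $f'''(b(m))>0$. If $m<\bar m$, differentiating the first
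equation in \eqref{fit} yields
\[
\Lambda'(m)=-\frac{F_{xxx}(b(m),m)\,b'(m)}{w_{xx}(b(m),m)}<0,
\]
and then $v''(m)<0$ by \eqref{v2}. If we had $m_1<m^*$, the choice $m=m_1$ and
the continuity of $v''$ would contradict the definition of $m_1$. So $m_1=m^*$,
and all the assertions follow.
\end{proof}

In particular $\Lambda^*$ is a multiplier. For $x\ge0$ and $m\in[0,m^*]$ define
\[
U(x,m)=F(x\wedge b(m),m)+(x-b(m))^+ .
\]
By \eqref{fit}, $U$ is $C^1$, with $U_m=\Lambda'(m)w(x\wedge b(m),m)$.
Proposition \ref{monotone} and Lemma \ref{turn}(ii) give
\begin{equation}\label{HJB}
\begin{aligned}
&U_x>1\ \text{ for }x<b(m), &&U_x=1\ \text{ for }x\ge b(m),\\
&\cL U=\Lambda(m)g\ \text{ for }m\le x\le b(m),\qquad
&&\cL U<\Lambda(m)g\ \text{ for }x>b(m).
\end{aligned}
\end{equation}

\begin{thm}\label{verif}
Under \eqref{R}, $V_{\Lambda^*}(x_0)=U(x_0,x_0\wedge m^*)$, and $D^{m^*}$ is the
unique optimal strategy for \eqref{P2} with the multiplier $\Lambda^*$.
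\end{thm}

\begin{proof}
Let $D\in\Theta$ have continuous part $D^c$. Put $I=M\wedge m^*$ and
$I_{0-}=x_0\wedge m^*$, and set $U=0$ for $x<0$. Apply the change of variables
formula for processes of finite variation to $e^{-\delta t}U(X_t,I_t)$.

The movements of $I$ contribute nothing. Indeed, the continuous part of $dI$ is
carried by $\{X=I\}$, where $U_m=0$. At a jump we have
$U(X_t,I_t)=U(X_t,I_{t-})$, because $U(x,m)=v(x)$ for $0\le x\le m$. Now
compensate the claims and let $t\to\infty$, using
$0\le U(X_t,I_t)\le C+x_0+ct$ for a constant $C$. We obtain
\begin{equation}\label{identity}
\begin{split}
U(x_0,I_{0-})-\cV^D_{\Lambda^*}(x_0)
={}&\E\int_0^\tau e^{-\delta t}\big[\Lambda(I_t)g(X_t)-\cL U(X_t,I_t)\big]dt\\
&+\E\int_0^\tau e^{-\delta t}\big[U_x(X_t,I_t)-1\big]dD^c_t\\
&+\E\sum_{0\le t<\tau}e^{-\delta t}\int_0^{\Delta D_t}
\big[U_x(X_t+y,I_{t-})-1\big]dy .
\end{split}
\end{equation}
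By \eqref{HJB} the three terms are nonnegative, and they vanish for $D^{m^*}$.

Conversely, suppose that they vanish. The first term and right-continuity give
$X_t\le b(I_t)$ for all $t<\tau$. The other two show that continuous payments are
made only at the barrier and that no lump sum takes the surplus below it. Since
$b\ge m^*$, the process $I$ is constant between claims, and there $D$ is the
reflection at $b(I)$. Thus $D=D^{m^*}$.
\end{proof}

\section{Solution of \eqref{P1}}\label{gap}

We first check feasibility and complementary slackness.

\begin{prop}\label{pair}
\begin{enumerate}[(i)]
\item Under \eqref{range}, each $D^\mu$ is feasible for \eqref{P1}. More
precisely, $L_t=K+w(X_t,I_t)\ge K$ for $t<\tau$.
\item Under \eqref{R}, $\cV^{D^{m^*}}_{\Lambda^*}(x_0)=\cV^{D^{m^*}}(x_0)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Before ruin the pair $(X,I)$ stays in $\{m\le x\le b(m)\}$. On this set
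Proposition \ref{barrier} and \eqref{w0} give
$0\le w(x,m)\le w(x,0)\le\hat\Psi(x)\le1/\delta$. Between claims, $w(X_t,I_t)$
has derivative $cw_x(X_t,I_t)$. This is also true at the barrier, where $w_x=0$.
At a claim $w(X_t,I_t)=w(X_t,I_{t-})$, since both sides vanish if $I$ moves. So
Dynkin's formula, $\cL w=g$ and \eqref{gid} give
\[
w(X_t,I_t)=-\E\Big[\int_t^\tau e^{-\delta(s-t)}g(X_s)\,ds\,\Big|\,\F_t\Big]
=L_t-K .
\]

(ii) By (i) and \eqref{slack}, it suffices to show that
$X_{\sigma_u}=I_{\sigma_u}$ on $\{\sigma_u<\tau\}$. If $\sigma_u>0$, then $I$
jumps at $\sigma_u$ and the equality is clear. If $\sigma_u=0$, then
$\Lambda(x_0\wedge m^*)>0$. So either $x_0\le m^*$, or
$x_0>m^*=\bar m=b(m^*)$. In both cases $X_0=I_0$.
\end{proof}

We can now prove the main theorem, which needs no smoothness.

\begin{thm}\label{main}
Assume \eqref{LC}.
\begin{enumerate}[(i)]
\item If $K_T\le\Psi_{b_0}(0)$, the constant barrier $b_0$ is optimal for
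\eqref{P1}.
\item If $K_T>\Psi_{b_0}(0)$ and $T\le H_0$, there is $m^*\in(0,\bar m]$ such
that, for every $x_0\ge0$, it is optimal to pay dividends at the barrier
\[
b\Big(m^*\wedge\inf_{s\le t}X^D_s\Big).
\]
If in addition $G$ is smooth and $T<H_0$, then $m^*$ is given by \eqref{mstar},
$V(x_0)=U(x_0,x_0\wedge m^*)$, and the optimal strategy is unique.
\item If $T>H_0$, no strategy is feasible, whatever the initial capital.
\end{enumerate}
In cases (i) and (ii) there is no duality gap:
$V(x_0)=\inf_\Lambda V_\Lambda(x_0)$.
\end{thm}

\begin{proof}
In case (i) the barrier $b_0$ is feasible, since $\Psi_{b_0}$ is nondecreasing.
By (F2) it is optimal, and $\Lambda=0$ closes the gap.

In case (iii) choose $\varepsilon>0$ with $\hat\Psi(\varepsilon)<K$. The claims
have a positive density, so under any strategy the surplus visits
$[0,\varepsilon]$ with positive probability, at the first claim or earlier. At
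that moment $L_t\le\hat\Psi(X_t)<K$.

We divide case (ii) into three steps.

\medskip\noindent\underline{Step 1: $G$ is smooth and $T<H_0$.}
Weak duality, Theorem \ref{verif} and Proposition \ref{pair} give
\[
V(x_0)\le V_{\Lambda^*}(x_0)=\cV^{D^{m^*}}_{\Lambda^*}(x_0)
=\cV^{D^{m^*}}(x_0)\le V(x_0).
\]
By \eqref{slack}, any optimal strategy for \eqref{P1} is then optimal for
\eqref{P2}, so it equals $D^{m^*}$.

\medskip\noindent\underline{Step 2: $G$ is general and $T<H_0$.}
Let $\varphi$ be a $C^\infty$ probability density with compact support in
$(1,2)$, and let $G_n$ have hazard rate $h_n(y)=\int h(y+s/n)\varphi(s)ds$. An
index $n$ will refer to this model. The function $h_n$ is smooth and
nonincreasing, and $h(y+2/n)\le h_n(y)\le h(y)$. Hence
$\Pi\le\Pi_n\le\Pi/(1-G(2/n))$. So $G_n$ is smooth, has finite mean and
satisfies \eqref{LC}, and $\varepsilon_n:=\sup|\Pi_n-\Pi|\to0$.

Since $\Phi_n\to\Phi$, we have $K<\hat\Psi_n(0)$ for large $n$. By Lemma
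\ref{cont}, eventually $b_n(0)>b_0$ and $W_n'(b_n(0))>W_n'(b_0)$. As $W_n'$ is
convex, $b_n(0)$ exceeds all its minimizers. By Proposition \ref{barrier}(iii),
model $n$ therefore satisfies \eqref{R}.

Proposition \ref{monotone} and \eqref{fit} give $\partial_xF_n(x,m)\ge1$ for all
$x$ and all $m\le m_n^*$. At $m=0$ and $x=b(0)+1$ this reads
\[
\frac{W_n'(x)}{W_n'(b_n(0))}+\Lambda_n(0)\,\partial_xw_n(x,0)\ge1 .
\]
Here $\partial_xw_n(x,0)\to w_x(x,0)<0$, so $\Lambda_n(0)$ is bounded. Therefore
$\Lambda^*_n\le C$ and $U_n(x,m)\le C+x$, with $C$ independent of $n$.

Now write \eqref{identity} for the original model, with $U_n$, $\Lambda_n$ and
$m_n^*$ in place of $U$, $\Lambda$ and $m^*$. Its derivation is unchanged. Since
$U_n$ is positive and increasing in $x$, \eqref{gen} gives
$|\cL U_n-\cL_nU_n|\le\varepsilon_nU_n$. Also $|g-g_n|\le K\varepsilon_n$.
Using \eqref{HJB} for model $n$, we get
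\[
V(x_0)\le V_{\Lambda_n^*}(x_0)\le U_n(x_0,x_0\wedge m_n^*)+O(\varepsilon_n).
\]
By Step 1, the first term on the right is the value of $D^{m_n^*}$ in model $n$.
Pass to a subsequence along which $m_n^*\to m^*$. By Lemma \ref{cont} the right
side tends to $\cV^{D^{m^*}}(x_0)$, and $D^{m^*}$ is feasible by Proposition
\ref{pair}(i). This proves optimality and the absence of a gap.

If $m^*=0$, then $\Lambda_n(m_n^*)=0$ for large $n$, and \eqref{Fsplit} gives
$1\le\partial_xF_n(x,m_n^*)\to W'(x)/W'(b(0))$ for every $x>0$. Then $b(0)$
minimizes $W'$, which contradicts $b(0)>b_0$.

\medskip\noindent\underline{Step 3: $T=H_0$.}
Take $T_n<H_0$ with $T_n\uparrow H_0$, such that the levels $m_n^*$ from Step 2
converge to some $m^*$. As $g_n\le g$, each Lagrangian for $T$ is at most the
corresponding Lagrangian for $T_n$. By Step 2, $\inf_\Lambda V_\Lambda(x_0)$ is
then at most the value of $D^{m_n^*}$ for the horizon $T_n$. Lemma \ref{cont} and
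Proposition \ref{pair}(i) give
\[
V(x_0)\le\inf_\Lambda V_\Lambda(x_0)\le\cV^{D^{m^*}}(x_0)\le V(x_0).
\]
Finally $m^*>0$, because $D^0$ pays nothing while $D^{\bar m}$ pays a lump sum
when $x_0>\bar m$.
\end{proof}

\begin{remark}
A constant barrier $\beta$ is feasible exactly when $\Psi_\beta(0)\ge K$, that
is, when $\beta\ge b(0)$. Under \eqref{R}, uniqueness shows that no constant
barrier is optimal if $x_0>0$. At $T=H_0$ none is feasible. Also, when
$m^*=\bar m$, a company with $x_0\ge\bar m$ starts with the barrier $\bar m$, a
level that does not depend on the premium rate.
\end{remark}

\section{Exponential claims}\label{expo}

Let $Y_i\sim Exp(\alpha)$, and let $r_2<0<r_1$ be the roots of
$cr^2+(\alpha c-\lambda-\delta)r-\alpha\delta$. Then
$\bar m=\frac1\alpha\log\big(\frac\lambda\delta(e^{\delta T}-1)\big)$. Put
\[
s(m)=\frac{e^{\alpha(\bar m-m)}-1}{\alpha},\qquad
\theta=\frac{r_1}{r_1-r_2},\qquad
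\eta=\frac{\alpha c-\lambda-\delta}{\alpha\delta}.
\]

\begin{thm}\label{explicit}
In case (ii) of Theorem \ref{main},
\begin{equation}\label{bexp}
b(m)=m+\frac1{r_1-r_2}\log\frac{1-r_2s(m)}{1-r_1s(m)} .
\end{equation}
For $0\le x\le\bar m$ let
\begin{equation}\label{vexp}
v(x)=\frac{c\,e^{-\delta T}}{\lambda}(1-r_1s(0))^{\theta}(1-r_2s(0))^{1-\theta}
+\int_0^x\frac{dm}{(1-r_1s(m))^{1-\theta}(1-r_2s(m))^{\theta}} .
\end{equation}
If $v(\bar m)\ge\eta$, then $m^*=\bar m$. Otherwise $m^*$ is the unique zero of
$v+(s-\eta)v'$. The value function is continuous, it equals $v$ on $[0,m^*]$,
and with $b^*=b(m^*)$,
\[
V'(x)=\frac{r_1e^{r_2(x-b^*)}-r_2e^{r_1(x-b^*)}}{r_1-r_2}\ \text{ on }[m^*,b^*],
\qquad V'(x)=1\ \text{ on }[b^*,\infty).
\]
\end{thm}

\begin{proof}
Here $g=\alpha e^{-\delta T}s$. Applying $\frac d{dx}+\alpha$ to $\cL f=\ell g$,
with $\ell$ constant, gives
\begin{equation}\label{ode}
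cf''+(\alpha c-\lambda-\delta)f'-\alpha\delta f=-\alpha e^{-\delta T}\ell .
\end{equation}
For $f=w(\cdot,m)$ we have $\ell=1$, $f(m)=0$ and $cf'(m)=g(m)$. Hence
\[
w_x(m+d,m)=\frac{\alpha e^{-\delta T}}{c(r_1-r_2)}
\Big[(1-r_2s(m))e^{r_2d}-(1-r_1s(m))e^{r_1d}\Big],
\]
which gives \eqref{bexp}. By Proposition \ref{barrier}(ii) and continuity in $T$,
we have $r_1s(0)\le1$, with equality exactly at $T=H_0$.

Let $T<H_0$. For $x\ge m$, \eqref{ode} and \eqref{fit} give
\[
F_x(x,m)=\frac{r_1e^{r_2(x-b(m))}-r_2e^{r_1(x-b(m))}}{r_1-r_2}.
\]
Putting $x=m$ and using \eqref{bexp}, we see that $v'(m)$ is the integrand in
\eqref{vexp} and that $F_{xx}(m,m)=r_1r_2s(m)v'(m)$. The constant in
\eqref{vexp} is $v(0)=1/(cW'(b(0)))$. It is computed from
\[
W(x)=\frac{(\alpha+r_1)e^{r_1x}-(\alpha+r_2)e^{r_2x}}{c(r_1-r_2)}
\]
and the identities $c(\alpha+r_1+r_2)=\lambda+\delta$, $cr_1r_2=-\alpha\delta$
and $\lambda+\delta+\alpha\delta s(0)=\lambda e^{\delta T}$. Equation
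\eqref{ode} for $F(\cdot,m)$ at $x=m$ now gives $\Lambda$, and we differentiate
it using $s'=-1-\alpha s$:
\[
\Lambda=\delta e^{\delta T}\big[v+(s-\eta)v'\big],\qquad
\Lambda'=-\frac{\delta e^{\delta T}(\lambda+\delta+\alpha\delta s)\,s\,v'}
{c(1-r_1s)(1-r_2s)}<0\ \text{ on }(0,\bar m).
\]
Since $s(\bar m)=0$ and $v'(\bar m)=1$, the assertions follow from Theorem
\ref{main}.

As $T\uparrow H_0$, the integrand in \eqref{vexp} is dominated by
$Cm^{\theta-1}$. So $v$ converges, and $\Lambda$ converges on $(0,\bar m)$ to the
strictly decreasing function given by the same formula. Hence $m^*$ converges as
well, and Step 3 above gives the result for $T=H_0$.
\end{proof}

At $T=H_0$, formula \eqref{vexp} gives $V(x)\sim Cx^\theta$ as $x\downarrow0$,
with $C>0$.

A horizon $T>H_0$ cannot be promised when the surplus is low. It is then natural
to ask for $K_T$ whenever this is attainable, and for the longest possible
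lifetime otherwise:
\begin{equation}\label{P3}\tag{P3}
\sup_{D\in\Theta}\cV^D(x_0)\quad\text{s.t.}\quad
L_t\ge\min\{K_T,\hat\Psi(X_t+\Delta D_t)\}\ \text{ for all }t<\tau,\text{ a.s.}
\end{equation}
The surplus is measured before the dividend, so that a payment cannot weaken the
constraint. For $T\le H_0$ this is \eqref{P1}. All longer horizons reduce to the
critical one.

\begin{cor}\label{long}
Let $T>H_0$ and $a=\delta(T-H_0)/|r_2|$. If $x_0<a$, the value of \eqref{P3} is
zero. If $x_0\ge a$, it is the value of \eqref{P1} with horizon $H_0$ and capital
$x_0-a$. It is optimal to apply the strategy for that problem to $X-a$, and to
pay nothing once the surplus has fallen below $a$.
\end{cor}

\begin{proof}
By (F1), $1-\delta\hat\Psi(x)=\frac{\alpha+r_2}{\alpha}e^{r_2x}$, so
$\hat\Psi(a)=K_T$. Since $\cL\hat\Psi=-1$ and $\hat\Psi'>0$, Dynkin's formula
gives $L_\sigma\le\hat\Psi(X_\sigma)$ at any stopping time $\sigma<\tau$, with
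equality only if nothing is paid after $\sigma$. A feasible $D$ therefore pays
nothing after $\sigma$ if $X_\sigma\le a$, and it also has $\Delta D_\sigma=0$ if
$X_\sigma<a$. This settles the case $x_0<a$.

Let $x_0\ge a$ and $\rho=\inf\{t:X_t<a\}$. On $\{\rho<\infty\}$ we have
$X_\rho\le a$, so nothing is paid after $\rho$. This excludes $X_\rho=a$, and
hence nothing is paid at $\rho$ either. Thus $D$ is admissible for the surplus
$X-a$, whose time of ruin is $\rho$.

For any strategy admissible for $X-a$, the undershoot $a-X_\rho$ is
$Exp(\alpha)$ and independent of the past. Since
\[
e^{-\alpha a}+\int_0^a\alpha e^{-\alpha y}\,
\frac{\alpha+r_2}{\alpha}e^{r_2(a-y)}dy=e^{r_2a},
\]
we get $\E[e^{-\delta(\tau-t)}|\F_t]=e^{r_2a}\,\E[e^{-\delta(\rho-t)}|\F_t]$ for
$t<\rho$. As $e^{-\delta T}=e^{r_2a}e^{-\delta H_0}$, the constraint in
\eqref{P3} before $\rho$ is that of \eqref{P1} for $X-a$ with horizon $H_0$. From
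$\rho$ on it holds because $L_t=\hat\Psi(X_t)$.
\end{proof}

\section{Numerical examples}\label{numerics}

We take the parameters of \cite{HJ}: $\lambda=\alpha=1$, $c=1.3$ and
$\delta=0.1$. All numbers are rounded. Here $b_0=0.783$, and the constraint is
active for $1.67<T\le H_0=4.54$.

For $T=4$ we have $\bar m=1.593$ and $v(\bar m)=2.667>\eta=2$, so $m^*=\bar m$.
Theorem \ref{explicit} gives the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$m$ & 0 & 0.25 & 0.5 & 1 & 1.593\\ \hline
$b(m)$ & 4.58 & 3.06 & 2.39 & 1.77 & 1.59\\
$V(m)$ & 0.81 & 1.22 & 1.53 & 2.07 & 2.67
\end{tabular}
\end{center}
The next table compares four strategies for $x_0\ge4.6$.
\begin{center}
\begin{tabular}{l|c|c}
 & barrier & value\\ \hline
No constraint & 0.783 & $x_0+1.217$\\
Constraint at time zero only \cite{HJ} & 1.865 & $x_0+1.105$\\
Rolling constraint, optimal strategy & from 1.593 up to 4.583 & $x_0+1.074$\\
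Rolling constraint, best constant barrier & 4.583 & $x_0-0.297$
\end{tabular}
\end{center}
Extending the promise from time zero to all times costs $0.03$ with the optimal
strategy and $1.40$ with a constant barrier. Although the rolling constraint is
the stronger one, its initial barrier is lower than that of \cite{HJ}.

At $T=H_0$ we find $V(x_0)=x_0+0.98$ for $x_0\ge\bar m=1.75$. For $T=20$,
Corollary \ref{long} gives $a=4.24$, and the value of \eqref{P3} is $x_0-3.26$
for $x_0\ge5.99$.

\section{Conclusions and future work}

When the time of ruin constraint must hold at all times, the optimal strategy
needs one number from the past, the lowest surplus so far. For log-convex tails
we found the barrier as a function of this record and proved strong duality. The
function $b$ and the feasible strategies $D^\mu$ were obtained without
log-convexity, but they cannot be expected to be optimal in general, since bands
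occur even without a constraint \cite{AM}. We do not know whether bands that
depend on the running minimum always suffice. Problem \eqref{P3} for
non-exponential claims also remains open.

\appendix
\section{Auxiliary Lemmas}

The first lemma is where log-convexity enters Section \ref{mult}. It plays the
part that the convexity of $W'$ plays in \cite{LR}, for functions that solve the
equation only above a level $z$.

\begin{lemma}\label{turn}
Let $G$ be smooth, $z\ge0$ and $\ell\ge0$. Let
$f\in C^1[0,\infty)\cap C^3[z,\infty)$ satisfy $f(0)\ge0$ and
$f'\ge\gamma:=f'(z)>0$ on $[0,z]$. Suppose that $\cL f=\ell g$ on $[z,\infty)$.
\begin{enumerate}[(i)]
\item If $f''(z)\ge0$, then $f''>0$ on $(z,\infty)$.
\item If $f''(z)=0$, then $f'''(z)>0$, and the function
$\tilde f(x)=f(x\wedge z)+\gamma(x-z)^+$ satisfies $\cL\tilde f<\ell g$ on
$(z,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
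In \eqref{gen} write
$f'(y)=\gamma+(f'(y)-\gamma)\mathbf 1_{\{y\le z\}}
+\mathbf 1_{\{y>z\}}\int_z^yf''$ and differentiate. For $x\ge z$ we get
\begin{equation}\label{diff}
(\cL f-\ell g)'(x)=cf''(x)-\int_z^xk(x-y)f''(y)\,dy-Q(x),
\end{equation}
where
\[
Q(x)=\gamma k(x)-(f(0)+K\ell)\pi(x)-\int_0^z\pi(x-y)(f'(y)-\gamma)\,dy .
\]
For $0\le y\le z$ the ratio
\[
\frac{\pi(x-y)}{\Pi(x)}=h(x-y)\exp\int_{x-y}^xh
\]
is nonincreasing in $x$, by \eqref{LC}. On the other hand $k/\Pi=1+\delta/\Pi$
has a positive derivative. Therefore $(Q/\Pi)'>0$ on $[z,\infty)$.

The left side of \eqref{diff} is zero, so $Q(z)=cf''(z)$. If this is
nonnegative, then $Q>0$ on $(z,\infty)$, and \eqref{volt} gives (i). If it is
zero, differentiating \eqref{diff} gives
$cf'''(z)=Q'(z)=\Pi(z)(Q/\Pi)'(z)>0$. Finally, \eqref{diff} holds for $\tilde f$
with the same $Q$. So $\cL\tilde f-\ell g$ vanishes at $z$ and has derivative
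$-Q<0$ afterwards.
\end{proof}

\begin{lemma}\label{cont}
Let $(G_n,T_n)$ and $(G,T)$ satisfy \eqref{LC} and \eqref{range}, with $G_n\to G$
uniformly and $T_n\to T$. Then $W_n'\to W'$ locally uniformly and
$\bar m_n\to\bar m$. If $\mu_n\in[0,\bar m_n]$ and $\mu_n\to\mu$, then
$b_n(\mu_n)\to b(\mu)$ in $[0,\infty]$, and the value of $D^{\mu_n}$ in model $n$
tends to $\cV^{D^\mu}(x_0)$.
\end{lemma}

\begin{proof}
The first assertion follows from $cW'=k/c+k*W'$ and Gronwall's inequality. The
second holds because $g_n\to g$ and $g$ is strictly decreasing. By \eqref{w},
$\partial_xw_n(x,\mu_n)\to w_x(x,\mu)$ for $x>\mu$. The limit is positive for
$x<b(\mu)$ and negative for $x>b(\mu)$. Together with $b_n(\mu_n)\ge\mu_n$, this
gives $b_n(\mu_n)\to b(\mu)$, for every such sequence $(\mu_n)$.

Use the same Poisson process in all the models, and take
$Y_i^n=G_n^{-1}(G(Y_i))$, which tends to $Y_i$. Almost surely, no claim leaves
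the limiting surplus exactly at zero. It follows by induction on $j$ that the
discounted dividends paid before the $j$-th claim converge almost surely, as do
the indicator of survival after that claim and, on survival, the surplus and its
running minimum. The dividends paid after time $t$ are worth at most
$ce^{-\delta t}/\delta$, and the total is at most $x_0+c/\delta$. Dominated
convergence completes the proof.
\end{proof}

\end{document}
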